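\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{Necessary and sufficient conditions for the uniform convergence\\ of Dirichlet kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the maximal deviation of the Dirichlet kernel density estimator over the closed $d$-dimensional simplex, for every bounded target density. The main result is a pair of matching finite-sample tail bounds whose constants depend only on $d$. It yields necessary and sufficient conditions for weak, strong and complete uniform consistency, for every continuous density and every bandwidth sequence tending to zero, and a series test for the almost sure rate. This replaces the sufficient condition of Ouimet and Tolosana-Delgado by a characterization. In a case study on Dirichlet mixtures, we compute the critical bandwidth exponent and the exponent of the error. For smooth densities comparable to the product of the barycentric coordinates, the optimal uniform rate $(\log n/n)^{2/(d+4)}$ is attainable almost surely if and only if $d\le 3$, and in probability if and only if $d\le 4$.
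\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet kernel estimator $\hat f_{n,b}$ of Aitchison and Lauder \cite{AL} estimates the density $f$ of compositional data without placing mass outside the simplex $\Sd$. Its bias is uniformly small because the kernel narrows near the boundary. The same narrowing makes the estimator noisier there, to a degree that depends on the face being approached and on how fast $f$ vanishes on it. The uniform error is therefore much more sensitive to the target than it is for a convolution kernel.

Ouimet and Tolosana-Delgado \cite[Theorem 4]{OT} proved that, for Lipschitz $f$ and bandwidths $b=b_n\to0$ with $nb^d\ge1$,
\begin{equation}\label{eq:OT}
\sup_{s\in\Sd(bd)}|\hat f_{n,b}(s)-f(s)|=\OO\Big(\frac{|\log b|(\log n)^{3/2}}{b^{d+1/2}\sqrt n}\Big)+\OO(b^{1/2})\quad\text{a.s.},
\end{equation}
where $\Sd(bd)$ is the simplex with a boundary layer of width $bd$ removed. For $b=n^{-\gamma}$, this gives consistency when $\gamma<1/(2d+1)$.

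We characterize uniform convergence on the whole simplex, separately for each target. We define an explicit sum $\Psi_{n,b}(t)$ and show that it bounds the tail of $\|\hat f_{n,b}-\EE\hat f_{n,b}\|_\infty$ from above and from below (Theorem~\ref{thm:tail}). No smoothness of $f$ and no relation between $n$ and $b$ is assumed. Exact criteria for uniform consistency (Theorem~\ref{thm:cons}) and for almost sure rates (Theorem~\ref{thm:rate}) follow.

Taking the worst case over $f$ already removes the boundary layer in \eqref{eq:OT} and replaces its first term by $\{\log\log n/(nb^d)\}^{1/2}$. The worst case can be far from the truth, however. For a symmetric Dirichlet target with parameter $\alpha\ge1$ and $b=n^{-\gamma}$, uniform consistency holds exactly when
\[
\gamma<(2-1/\alpha)/d,
\]
so it may hold although $nb^d\to0$. The limit is set by isolated observations close to the boundary. Such observations also make dimension four critical for the optimal uniform rate, however the bandwidth is selected (Theorem~\ref{thm:dim}). Our bounds are sharp up to multiplicative constants, which we do not identify.

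Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:def} introduces the estimator and a partition adapted to it. The general results are in Section~\ref{sec:main}, the case study is in Section~\ref{sec:case}, and Section~\ref{sec:proofs} contains the proofs.

\section{Overview of the literature}\label{sec:lit}

Chen \cite{Chen} found the bias and variance of the estimator for $d=1$. Bouezmarni and Rolin \cite{BR} proved its uniform consistency in that case, using integration by parts and the Dvoretzky--Kiefer--Wolfowitz inequality. Ouimet and Tolosana-Delgado \cite{OT} treated all dimensions. They proved \eqref{eq:OT} by chaining, and left open how to carry the argument of \cite{BR} over to the simplex. Lemma~\ref{lem:reduce} below is a localized form of that argument in every dimension.

Hirukawa, Murtazashvili and Prokhorov \cite{HMP} obtained weak and strong uniform rates for Beta kernels on expanding compact sets, and Funke and Hirukawa \cite{FH} studied Gamma kernels. Bouzebda, Nezzal and Elhattab \cite{BNE} gave uniform upper bounds for conditional $U$-statistics with asymmetric kernels, including Dirichlet kernels. Bertin, Genest, Klutchnikoff and Ouimet \cite{BGKO} studied minimaxity under $L^p$ loss for finite $p$. Dependent and missing data are considered in \cite{DKO} and \cite{BDKLO}. To our knowledge, this literature contains no necessary and sufficient condition for uniform consistency at a general target.

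For convolution kernels, sharp uniform rates are due to Gin\'e and Guillou \cite{GG} and Einmahl and Mason \cite{EM}, whose dyadic blocking of sample sizes and bandwidths we use. The closest precedent for our criteria is the work of Gin\'e, Koltchinskii and Zinn \cite{GKZ} on weighted supremum norms, where a condition on the largest summand is needed alongside the Gaussian behavior. Cohen and Kontorovich \cite{CK} and Blanchard and Vor\'a\v{c}ek \cite{BV} gave distribution-dependent bounds for maxima of independent binomial deviations, with Gaussian and Poissonian regimes like those below. Our partition uses the square-root scale familiar from Bernstein approximation \cite{DT}.

\section{Dirichlet kernels: definition and properties}\label{sec:def}

Let $\Sd=\{s\in[0,1]^d:\|s\|_1\le1\}$. We always append the coordinate $s_{d+1}=1-\|s\|_1$, and sums and products over coordinates run from $1$ to $d+1$ unless stated otherwise. Permuting these coordinates preserves Lebesgue measure on $\Sd$. Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ and density $f$ on $\Sd$. For $b>0$, with $0^0=1$, put
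\[
K_{s,b}(x)=\frac{\Gamma(1/b+d+1)}{\prod_i\Gamma(s_i/b+1)}\prod_i x_i^{s_i/b},\qquad
\hat f_{n,b}(s)=\frac1n\sum_{m=1}^nK_{s,b}(X_m).
\]
Write $f_b=\EE\hat f_{n,b}$ and
\[
D_{n,b}=\|\hat f_{n,b}-f_b\|_\infty=\sup_{s\in\Sd}|\hat f_{n,b}(s)-f_b(s)|.
\]
If $\xi$ has density $K_{s,b}$, then $f_b(s)=\EE f(\xi)$ and $\EE\|\xi-s\|^2=\OO(b)$ uniformly in $s$. Thus $f_b\le\|f\|_\infty$, and $\|f_b-f\|_\infty\to0$ as $b\to0$ for continuous $f$. This bias is $\OO(b^{1/2})$ for Lipschitz $f$ and $\OO(b)$ for $f\in C^2(\Sd)$; see \cite[Section 3 and Theorems 1 and 4]{OT}.

Below, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ unless we indicate otherwise.

Stirling's formula gives $u^ue^{-u}/\Gamma(u+1)\asymp(1+u)^{-1/2}$ for all $u\ge0$. Hence, for $s\in\Sd$ and $b\le1$,
\begin{equation}\label{eq:height}
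K_{s,b}(s)\asymp H_b(s):=b^{-d/2}\prod_i(s_i+b)^{-1/2}.
\end{equation}
Let $\ell(u,v)=u\log(u/v)-u+v$, with $\ell(0,v)=v$ and $\ell(u,0)=\infty$ for $u>0$. Since $\sum_i(x_i-s_i)=0$,
\begin{equation}\label{eq:factor}
K_{s,b}(x)=K_{s,b}(s)\prod_i e^{-\ell(s_i,x_i)/b}.
\end{equation}
The function $\ell(u,\cdot)$ is convex. The inequality $\log z\le z-1$, at $z=\sqrt{v/u}$ and at $z=u/v$, gives
\begin{equation}\label{eq:ell}
(\sqrt u-\sqrt v)^2\le\ell(u,v)\le(u-v)^2/v .
\end{equation}

For $k\in\{0,1,\dots\}^{d+1}$, let
\[
Q_k=\{x\in\Sd:\ k_i\le\sqrt{x_i/b}<k_i+1\text{ for all }i\}.
\]
The nonempty sets of this form are the \emph{cells} at scale $b$. They form a finite partition $\QQ_b$ of $\Sd$. To a cell $Q=Q_k$ at scale $b$ we attach
\[
h_Q=b^{-d-1/2}\prod_i(k_i+1)^{-1},\qquad p_Q=P(Q),\qquad f_Q=h_Q\,p_Q .
\]
The number $h_Q$ is comparable to the height of the kernel on $Q$, and $f_Q$ plays the role of a local average of $f$.

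\section{Main results}\label{sec:main}

Throughout, $f$ is bounded, and $b_0=b_0(d)$ is a sufficiently small power of $1/4$. Given $n\ge1$ and $t>0$, call a cell \emph{light} if $h_Q\le nt$ and \emph{heavy} otherwise. Define
\[
\Lambda_{n,b}(t)=\sum_{Q\in\QQ_b\text{ light}}\Big(\frac{f_Q}{f_Q+t}\Big)^{nt/h_Q},\qquad
\Pi_{n,b}(t)=n\sum_{Q\in\QQ_b\text{ heavy}}p_Q .
\]
Let $\Theta_{n,b}(t)=1$ if some heavy cell has $f_Q>t$, and $\Theta_{n,b}(t)=0$ otherwise. Finally, set
\[
\Phi_{n,b}=\Lambda_{n,b}+\Pi_{n,b},\qquad\Psi_{n,b}=\Phi_{n,b}+\Theta_{n,b}.
\]
The three terms describe three ways in which a deviation of order $t$ can occur. A light cell may hold an atypical number of observations, a heavy cell may receive an observation, or a heavy cell on which $f$ is large may stay empty.

\begin{theorem}[Two-sided tail bounds]\label{thm:tail}
There are constants $c,C,\eta>0$, depending only on $d$, such that for all $n\ge1$, $t>0$ and $b\le b_0$,
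\begin{equation}\label{eq:upper}
\PP(D_{n,b}>Ct)\le C\,\Psi_{n,b}(t),
\end{equation}
and, if $b^{d/2}\max(\|f\|_\infty,t)\le\eta$,
\begin{equation}\label{eq:lower}
\PP(D_{n,b}>ct)\ge c\min\{1,\Psi_{n,b}(t)\}.
\end{equation}
Moreover, for $1\le\kappa\le1/b$, with $C_\kappa$ depending only on $d$ and $\kappa$,
\begin{equation}\label{eq:maximal}
\PP\Big(\max_{m\le n}\ \sup_{b/\kappa\le b'\le\kappa b}\frac mnD_{m,b'}>C_\kappa t\Big)\le C\,\Psi_{n,b}(t).
\end{equation}
\end{theorem}

The estimator is almost surely continuous, so only continuous densities can be its uniform limits. The next theorem covers all of them, and requires no monotonicity or regularity of the bandwidths. Let $\beta(b)$ be the power of $1/4$ with $\beta(b)/4<b\le\beta(b)$. Put $I_j=\{2^{j-1}+1,\dots,2^j\}$ and $B_j=\{\beta(b_n):n\in I_j\}$.

\begin{theorem}[Uniform consistency]\label{thm:cons}
Let $f$ be continuous on $\Sd$, and let $b_n\in(0,b_0]$ tend to $0$. Then $\|\hat f_{n,b_n}-f\|_\infty$ tends to $0$
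\begin{enumerate}
\item[(i)] in probability if and only if $\Phi_{n,b_n}(\e)\to0$ for every $\e>0$;
\item[(ii)] completely (that is, with summable tail probabilities) if and only if $\sum_n\Phi_{n,b_n}(\e)<\infty$ for every $\e>0$;
\item[(iii)] almost surely if and only if $\sum_j\Sigma_j(\e)<\infty$ for every $\e>0$, where
\[
\Sigma_j(\e)=\sum_{\beta\in B_j}\Lambda_{2^j,\beta}(\e)+\Pi_{2^j,\min B_j}(\e).
\]
\end{enumerate}
\end{theorem}

Under a doubling condition, the sum $\Psi$ also decides every almost sure rate.

\begin{theorem}[Almost sure rates]\label{thm:rate}
Let $b_n\in(0,b_0]$ tend to $0$, and let $(t_n)$ be positive and bounded. Suppose that $b_m/b_n$ and $t_m/t_n$ lie in $[1/\kappa,\kappa]$ whenever $n\le m\le2n$. Put
\[
\tau_*=\inf\Big\{\tau>0:\sum_j\Psi_{2^j,b_{2^j}}(\tau t_{2^j})<\infty\Big\}\in[0,\infty].
\]
Then $c\,\tau_*\le\limsup_n D_{n,b_n}/t_n\le C_\kappa\tau_*$ almost surely.
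\end{theorem}

For comparison with \eqref{eq:OT}, we record the worst case over $f$.

\begin{corollary}[Worst case]\label{cor:worst}
(i) There is a constant $C_f$ such that, almost surely, for all large $n$,
\[
D_{n,b}\le C_f\Big(\frac{\log\log n}{nb^d}\Big)^{1/2}\quad\text{for all }b\le b_0\text{ with }nb^d\ge C_f\log\log n.
\]
(ii) In the setting of Theorem~\ref{thm:cons}, weak uniform consistency holds if $nb_n^d\to\infty$. Strong uniform consistency holds if $\sum_j\exp(-\e\min_{n\in I_j}nb_n^d)<\infty$ for every $\e>0$. Each condition is also necessary when $f$ is positive at some vertex.
\end{corollary}

\section{Case study: Dirichlet mixtures}\label{sec:case}

Let $f$ be continuous, and suppose that, for a finite set $\mathcal A\subset[1,\infty)^{d+1}$,
\begin{equation}\label{eq:mixture}
c_f\sum_{\alpha\in\mathcal A}\prod_is_i^{\alpha_i-1}\le f(s)\le C_f\sum_{\alpha\in\mathcal A}\prod_is_i^{\alpha_i-1},\qquad s\in\Sd .
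\end{equation}
Every bounded finite mixture of Dirichlet densities has this form. For $z\in[0,d]$, let
\[
A(z)=\min\Big\{\sum_i\alpha_iz_i:\ \alpha\in\mathcal A,\ z_i\in[0,1],\ \sum_iz_i=z\Big\}.
\]
This function is continuous and piecewise linear, with $A(0)=0$ and all slopes at least $1$. For a single $\alpha$, the slopes on the successive unit intervals are the $d$ smallest $\alpha_i$ in increasing order. Let $z_*\in(0,d]$ be the unique solution of $2A(z)-z=d$, and put
\[
\gamma_*=\frac2{d+z_*}=\frac1{A(z_*)}.
\]
For $\gamma>0$, let $z_\gamma=\max\{z\in[0,d]:\gamma A(z)\le1\}$ and
\[
u(z)=1-\frac{\gamma(d+z)}2,\qquad a(z)=\gamma\{A(z)-z\},\qquad
r(\gamma)=\min_{0\le z\le z_\gamma}\min\Big\{u(z),\frac{u(z)+a(z)}2\Big\}.
\]

\begin{theorem}[Critical bandwidth and error exponent]\label{thm:mix}
Assume \eqref{eq:mixture} and let $b_n=n^{-\gamma}$. If $\gamma\ge\gamma_*$, then $\|\hat f_{n,b_n}-f\|_\infty$ does not tend to $0$ in probability. If $0<\gamma<\gamma_*$, it tends to $0$ almost surely, and
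\[
\limsup_{n\to\infty}\frac{\log D_{n,b_n}}{\log n}=-r(\gamma)<0\quad\text{a.s.}
\]
\end{theorem}

If all parameters equal $\alpha$, then $A(z)=\alpha z$ and $\gamma_*=(2-1/\alpha)/d$. As further examples, take the two targets with $d=2$ in \cite[Fig.~1]{OT}. They are estimated there with $\gamma=1/3$, which is outside the range $\gamma<1/5$ where \eqref{eq:OT} gives consistency.
\[
\begin{array}{l|cc}
\text{Target}&\gamma_*&r(1/3)\\\hline
0.4\,\mathrm{Dirichlet}(1.3,1.6,1)+0.6\,\mathrm{Dirichlet}(1.7,1.2,2.5)&16/29&13/60\\
0.4\,\mathrm{Dirichlet}(4,1,2)+0.6\,\mathrm{Dirichlet}(1,3,2)&3/5&1/4
\end{array}
\]

The optimal uniform rate for twice differentiable densities is $\rho_n=(\log n/n)^{2/(d+4)}$; see \cite{Stone}. If $f$ is comparable to $\prod_is_i$, the variance of $\hat f_{n,b}(s)$ is $\OO(n^{-1}b^{-d/2})$ uniformly on $\Sd$. Bias and variance alone would then suggest that $\rho_n$ is attained in every dimension. This is false.

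\begin{theorem}[Critical dimension]\label{thm:dim}
Let $f\in C^2(\Sd)$ satisfy \eqref{eq:mixture} with $\mathcal A=\{(2,\dots,2)\}$.
\begin{enumerate}
\item[(i)] If $d\le3$, then $\|\hat f_{n,\rho_n}-f\|_\infty=\OO(\rho_n)$ almost surely.
\item[(ii)] If $d=4$, then $\|\hat f_{n,\rho_n}-f\|_\infty=\OO_{\PP}(\rho_n)$, but $\limsup_n\rho_n^{-1}\inf_{b>0}\|\hat f_{n,b}-f\|_\infty=\infty$ almost surely.
\item[(iii)] If $d\ge5$, then $\rho_n^{-1}\inf_{b>0}\|\hat f_{n,b}-f\|_\infty\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

Because of the infimum over $b$, the negative statements apply to every data-driven bandwidth.

\section{Proofs}\label{sec:proofs}

Let $\omega_Q(n,t)$ be the contribution of $Q$ to $\Phi_{n,b}(t)$. With $\lambda=np_Q$ and $y=nt/h_Q$,
\[
\omega_Q(n,t)=(1+y/\lambda)^{-y}\ \text{ if }y\ge1,\qquad\omega_Q(n,t)=\lambda\ \text{ if }y<1 .
\]
Cells with $p_Q=0$ contribute nothing. We always have $\omega_Q(n,t)\le np_Q$, and $\omega_Q$, $\Phi$ and $\Psi$ are nonincreasing in $t$. For a light cell,
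\begin{equation}\label{eq:omega}
\exp\Big(-\frac{nt^2}{h_Qf_Q}\Big)\le\omega_Q(n,t)\le\exp\Big(-\frac12\min\Big\{\frac{nt}{h_Q},\frac{nt^2}{h_Qf_Q}\Big\}\Big).
\end{equation}
If $k$ divides $n$, then
\begin{equation}\label{eq:thin}
\omega_Q(n/k,t)\ge\omega_Q(n,t)/k,\qquad\text{and}\qquad\omega_Q(n/k,t)=\omega_Q(n,t)^{1/k}\ \text{ if }y\ge k .
\end{equation}

Besides textbook results, we use the following published inequalities.
\begin{enumerate}
\item[(F1)] \cite{KW} For any distribution function $F$ on $\mathbb R^{d+1}$ and its empirical version $F_N$, $\PP(\sqrt N\|F_N-F\|_\infty>x)\le Ce^{-cx^2}$.
\item[(F2)] \cite{MS} Partial sums of i.i.d.\ random vectors in a Banach space satisfy $\PP(\max_{m\le n}\|S_m\|>x)\le9\,\PP(\|S_n\|>x/30)$.
\item[(F3)] \cite[Proposition 2.3 and Theorem 4.4]{LT} For independent symmetric vectors $V_m$ with partial sums $S_m$, both $\PP(\max_{m\le n}\|V_m\|>x)$ and $\PP(\max_{m\le n}\|S_m\|>x)$ are at most $2\PP(\|S_n\|>x)$. For independent uniform signs $\sigma_m$, fixed vectors $v_m$ and $|a_m|\le1$, $\PP(\|\sum a_m\sigma_mv_m\|>x)\le2\PP(\|\sum\sigma_mv_m\|>x)$.
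\item[(F4)] \cite{JP} If $(N_k)$ is multinomial and the $g_k$ are nonnegative and nonincreasing, then $\EE\prod_kg_k(N_k)\le\prod_k\EE g_k(N_k)$.
\item[(F5)] \cite[Theorem 1]{Feige} Independent nonnegative variables with common mean $\mu>0$ satisfy $\PP(\xi_1+\dots+\xi_n<(n+1)\mu)\ge1/13$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:tail}}

For the upper bound, we write the kernel on each cell as a mixture of indicators of boxes. This reduces the supremum over $s$ to one Kolmogorov--Smirnov statistic per cell. For the lower bound, we symmetrize and extract one random walk per cell, so that different cells cannot cancel. We begin with the geometry of the partition.

\begin{lemma}\label{lem:cells}
Let $b\le b_0$.
\begin{enumerate}
\item[(a)] For $x\in Q\in\QQ_b$, we have $h_Q\asymp H_b(x)$, $b^{-d/2}\lesssim h_Q\lesssim b^{-d}$ and $f_Q\lesssim\sup_Qf$.
\item[(b)] Each $Q'\in\QQ_{b/4}$ is contained in some $Q\in\QQ_b$, and $h_{Q'}\ge2^dh_Q$.
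\item[(c)] For $v>0$, at most $Cv\log^{d-1}(e+v)$ cells of $\QQ_b$ satisfy $b^{-d}/h_Q\le v$.
\item[(d)] For each $s\in\Sd$ there are a cell $Q\in\QQ_b$ and a nonempty set $V\subset\Sd$ with $h_Q\asymp H_b(s)$ and $f_Q\gtrsim\inf_Vf$, such that every $x\in V$ satisfies $|x_i-s_i|\lesssim\sqrt b$ and $x_i\asymp s_i+b$ for all $i$.
\item[(e)] There is $c_1=c_1(d)>0$ such that each $Q\in\QQ_b$ admits a point $s_Q\in\Sd$ with $K_{s_Q,b'}(x)\ge c_1h_Q$ for all $x\in Q$ and $b'\in[b/4,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $Q=Q_k$ we have $x_i+b\asymp b(k_i+1)^2$, so $h_Q\asymp H_b(x)$. Let $i_*$ index a largest coordinate of some point of $Q$. Then $k_{i_*}+1\asymp b^{-1/2}$, and therefore
\begin{equation}\label{eq:product}
b^{-d}/h_Q\asymp\prod_{i\ne i_*}(k_i+1).
\end{equation}
This gives the bounds on $h_Q$. It also gives $\vol(Q)\le\prod_{i\ne i_*}b(2k_i+1)\lesssim1/h_Q$, whence $f_Q\lesssim\sup_Qf$.

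(b) If $Q'$ has index $k'$, take $k_i=\lfloor k_i'/2\rfloor$. Since $k_i'+1\le2(k_i+1)$, we get $h_{Q'}/h_Q\ge4^{d+1/2}2^{-d-1}=2^d$.

(c) Fix $i_*$ and $(k_i)_{i\ne i_*}$. Then $x_{i_*}=1-\sum_{i\ne i_*}x_i$ lies in an interval of length $\OO(\sqrt b)$. Under the constraint $x_{i_*}\ge1/(d+1)$, this leaves $\OO(1)$ values for $k_{i_*}$. Now use \eqref{eq:product}, and the fact that for $v\ge1$ at most $v(1+\log v)^{d-1}$ $d$-tuples of positive integers have product at most $v$.

(d) Let $s_{i_*}$ be a largest coordinate of $s$, and let $\delta_i=\sqrt{b(s_i+b)}\in[b,s_i+b]$. Define $V$ by $s_i+\delta_i\le x_i\le s_i+2\delta_i$ for $i\ne i_*$. For small $b_0$, the set $V$ lies in $\Sd$ and its points have the stated properties. Also $\vol(V)\asymp1/H_b(s)$, and $H_b\asymp H_b(s)$ on $V$. Since $|\sqrt{x_i}-\sqrt{s_i}|\lesssim\sqrt b$ on $V$ for all $i$, the set $V$ meets $\OO(1)$ cells. Choose the cell that contains the largest share of its volume.

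(e) Take a point of $Q=Q_k$, set to zero its coordinates with $k_i=0$, and add the mass removed to its largest coordinate. Call the result $s=s_Q$. Then $H_{b'}(s)\asymp h_Q$. Let $x\in Q$. If $k_i=0$, then $\ell(s_i,x_i)=x_i\le b$. Otherwise, \eqref{eq:ell} gives $\ell(s_i,x_i)\le b(2k_i+1+d)^2/k_i^2\le(d+3)^2b$. Apply \eqref{eq:height} and \eqref{eq:factor}.
\end{proof}

A \emph{box} is a set of points of $\Sd$ whose $d+1$ coordinates lie in prescribed intervals. Let $\nu_m=\sum_{l\le m}(\delta_{X_l}-P)$ and
\[
\Delta_Q(m)=\sup_{R\text{ box}}|\nu_m(R\cap Q)|,\qquad Z_Q(n)=\frac{h_Q}n\max_{m\le n}\Delta_Q(m).
\]
The supremum is unchanged if it is restricted to intervals with rational endpoints.

\begin{lemma}\label{lem:reduce}
For $b\le b_0$, $1\le\kappa\le1/b$, $b'\in[b/\kappa,\kappa b]$ and $m\le n$, we have $(m/n)D_{m,b'}\le C_\kappa\max_{Q\in\QQ_b}Z_Q(n)$.
\end{lemma}

\begin{proof}
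Fix $s\in Q_l$ and put $\varphi_i(v)=e^{-\ell(s_i,v)/b'}$. By \eqref{eq:ell}, for $x\in Q_k$,
\[
\varphi_i(x_i)\le\theta_i:=\exp\{-(|k_i-l_i|-1)_+^2/\kappa\}.
\]
Write $\varphi_i(x_i)=\int_0^{\theta_i}\mathbf 1\{\varphi_i(x_i)>v_i\}\,dv_i$. The superlevel sets of $\varphi_i$ are intervals, so the product of these indicators over $i$ is the indicator of a box. By \eqref{eq:factor} and Fubini's theorem,
\[
\Big|\int_{Q_k}K_{s,b'}\,d\nu_m\Big|\le K_{s,b'}(s)\,\Delta_{Q_k}(m)\prod_i\theta_i .
\]
Moreover, $K_{s,b'}(s)\le C_\kappa h_{Q_l}\le C_\kappa h_{Q_k}\prod_i(1+|k_i-l_i|)$. Summing over $k$ proves the lemma, since $\sum_{j\in\mathbb Z}(1+|j|)e^{-(|j|-1)_+^2/\kappa}<\infty$.
\end{proof}

\begin{lemma}\label{lem:local}
If $Q$ is light, then $\PP(Z_Q(n)>Ct)\le C\omega_Q(n,t)$. If a cell $Q$ contains none of $X_1,\dots,X_n$, then $Z_Q(n)\le f_Q$.
\end{lemma}

\begin{proof}
The second claim is immediate. For the first, assume $p_Q>0$, and let $\lambda=np_Q$, $y=nt/h_Q$ and $\omega=\omega_Q(n,t)$. Let $N$ be the number of observations in $Q$. Then $\Delta_Q(n)\le|N-\lambda|+T$, where
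\[
T=\sup_{R\text{ box}}\Big|\sum_{m\le n:\,X_m\in Q}\{\mathbf 1_R(X_m)-P(R\mid Q)\}\Big|\le N .
\]
Bennett's inequality gives $\PP(|N-\lambda|>2y)\le2\exp\{-y\log(1+2y/\lambda)\}\le2\omega$.

Suppose now that $|N-\lambda|\le2y$. If $y\ge\lambda$, then $T\le3y$. If $y<\lambda$, then $N\le3\lambda$. Given $N$, the observations in $Q$ are i.i.d.\ with law $P(\cdot\mid Q)$. By (F1) and inclusion--exclusion over the corners of a box,
\[
\PP(T>Cy\mid N)\le Ce^{-y^2/\lambda}\le C\omega .
\]
Thus $\PP(\Delta_Q(n)>Cy)\le C\omega$ in both cases. To insert the maximum over $m\le n$, apply (F2) to finite families of rational boxes and let these families increase.
\end{proof}

We can now prove \eqref{eq:maximal}, which contains \eqref{eq:upper}. We may assume $\Theta_{n,b}(t)=0$. With probability at least $1-\Pi_{n,b}(t)$, all heavy cells are empty, and then they satisfy $Z_Q(n)\le f_Q\le t$. With probability at least $1-C\Lambda_{n,b}(t)$, all light cells satisfy $Z_Q(n)\le Ct$. Lemma~\ref{lem:reduce} gives \eqref{eq:maximal}.

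For the lower bound, we first consider a single random walk.

\begin{lemma}\label{lem:walk}
Let $0<\lambda,y\le n$. Let $W$ be a sum of $n$ i.i.d.\ symmetric variables with values in $\{-1,0,1\}$, each nonzero with probability at least $\lambda/(2n)$. Put $\omega=(1+y/\lambda)^{-y}$ if $y\ge1$, and $\omega=\lambda$ otherwise. Then $\PP(|W|\ge y/12)\ge c\min(1,\omega)$.
\end{lemma}

\begin{proof}
If $y<4$, use $\PP(|W|\ge1)\ge(1-e^{-\lambda/2})/2$ and $\omega\le\lambda$. Let $y\ge4$. For an integer $k\le n$, split $W$ into $k$ blocks of $\lfloor n/k\rfloor$ terms and a remainder. The remainder is nonnegative with probability at least $1/2$. Each block sum $U$ has variance $v\ge\lambda/(4k)$.

If $\lambda\le y$, take $k=\lfloor y/4\rfloor\ge y/8$. Then $v\ge\lambda/y$ and
\[
\PP(U\ge1)\ge(1-e^{-v})/4\ge\lambda/(8y)\ge(1+y/\lambda)^{-4}.
\]
Hence $\PP(W\ge k)\ge\omega/2$.

If $\lambda>y$, take $k=\lceil y^2/(8\lambda)\rceil\le\lambda$. Then $v\ge1/4$ and $\EE U^4\le v+3v^2\le7v^2$. The Paley--Zygmund inequality and symmetry give $\PP(U\ge\sqrt v/2)\ge9/224>e^{-4}$. Since $k\sqrt v/2\ge\sqrt{k\lambda}/4\ge y/12$,
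\[
\PP(W\ge y/12)\ge\tfrac12e^{-4k}\ge\tfrac12e^{-4}e^{-y^2/(2\lambda)}\ge\tfrac12e^{-4}\omega .\qedhere
\]
\end{proof}

Using Lemma~\ref{lem:cells}(a), fix $\eta$ so small that $b^{d/2}\max(\|f\|_\infty,t)\le\eta$ implies
\begin{equation}\label{eq:eta}
h_Q\ge\max(4\|f\|_\infty/c_1,\ t)\qquad\text{for all }Q\in\QQ_b .
\end{equation}
The next result allows several bandwidths at once and an arbitrary centering. Both features are needed for Theorem~\ref{thm:cons}(iii).

\begin{proposition}[Anti-concentration]\label{prop:anti}
Let $\mathcal C$ be a finite family of pairwise disjoint cells. Suppose that each $Q\in\mathcal C$ has a scale $\beta_Q\le b_0$ with $\beta_Q^{d/2}\max(\|f\|_\infty,t)\le\eta$. Then, for all $b_Q\in[\beta_Q/4,\beta_Q]$ and all real numbers $g_Q$,
\[
\PP\Big(\max_{Q\in\mathcal C}|\hat f_{n,b_Q}(s_Q)-g_Q|>ct\Big)\ge c\min\Big\{1,\sum_{Q\in\mathcal C}\omega_Q(n,t)\Big\}.
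\]
\end{proposition}

\begin{proof}
Write $K_Q=K_{s_Q,b_Q}$. Let $(X_m')$ be an independent copy of the sample, and let $(\sigma_m)$ be independent uniform signs. Define vectors $V_m\in\mathbb R^{\mathcal C}$ by $V_{m,Q}=K_Q(X_m)-K_Q(X'_m)$. They are symmetric, so
\begin{equation}\label{eq:sym}
2\,\PP\Big(\max_Q|\hat f_{n,b_Q}(s_Q)-g_Q|>\frac{c_1t}{50}\Big)\ge\PP\Big(\Big\|\sum_{m\le n}\sigma_mV_m\Big\|_\infty>\frac{c_1nt}{25}\Big).
\end{equation}
Let $J_Q=\{m\le n:X_m\in Q,\ K_Q(X_m')\le c_1h_Q/2\}$. These sets are disjoint, and $V_{m,Q}\ge c_1h_Q/2$ for $m\in J_Q$. Since $\EE K_Q(X'_m)\le\|f\|_\infty$, Markov's inequality and \eqref{eq:eta} give $\PP(m\in J_Q)\ge p_Q/2$. Put
\[
W_Q=\sum_{m\in J_Q}\sigma_m,\qquad y_Q=nt/h_Q\le n,\qquad E_Q=\{|W_Q|\ge y_Q/12\}.
\]

Condition on both samples. The vectors $\sum_{m\in J_Q}\sigma_mV_m$, together with the sum over the remaining indices, are independent and symmetric. Apply the first part of (F3), and keep only coordinate $Q$ of the vector indexed by $Q$. Then apply the second part of (F3), with multipliers $c_1h_Q/(2V_{m,Q})$ for $m\in J_Q$. After taking expectations, we get for every $x>0$
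\[
\PP\Big(\Big\|\sum_m\sigma_mV_m\Big\|_\infty>x\Big)\ge\frac12\PP\Big(\max_Q\Big|\sum_{m\in J_Q}\sigma_mV_{m,Q}\Big|>x\Big)\ge\frac14\PP\Big(\max_Q\frac{c_1h_Q}2|W_Q|>x\Big).
\]
The right side of \eqref{eq:sym} is therefore at least $\frac14\PP(\bigcup_QE_Q)$.

Let $\psi_Q(N)=\PP(\max_{l\le N}|\sigma_1+\dots+\sigma_l|\ge y_Q/12)$, which is nondecreasing in $N$. Given both samples, the $E_Q$ are independent, and by (F3) their probabilities lie between $\psi_Q(|J_Q|)/2$ and $\psi_Q(|J_Q|)$. The sizes $|J_Q|$ are multinomial counts. By (F4),
\[
\PP\Big(\bigcap_QE_Q^c\Big)\le\EE\prod_Q\Big(1-\frac{\psi_Q(|J_Q|)}2\Big)\le\prod_Q\Big(1-\frac{\PP(E_Q)}2\Big).
\]
Lemma~\ref{lem:walk} gives $\PP(E_Q)\ge c\min\{1,\omega_Q(n,t)\}$, and the proposition follows.
\end{proof}

Taking $\mathcal C=\QQ_b$, $b_Q=b$ and $g_Q=f_b(s_Q)$ proves \eqref{eq:lower} when $\Theta_{n,b}(t)=0$ or $\Phi_{n,b}(t)\ge1$. In the remaining case, some heavy cell $Q$ has $f_Q>t$ and $np_Q<1$. Some other cell is light, since otherwise $\Pi_{n,b}(t)=n\ge1$. Hence $\|f\|_\infty\le c_1nt/4$ by \eqref{eq:eta}.

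Let $\xi_m=K_{s_Q,b}(X_m)$ and $\mu=\EE\xi_1\le\|f\|_\infty$. Let $\mu_1$ and $\mu_0$ be the means of $\xi_1$ given $X_1\in Q$ and given $X_1\notin Q$. Then $\mu_1\ge c_1h_Q\ge4\mu$. It follows that $p_Q\le1/4$, that $0<\mu_0\le\mu$, and that
\[
\mu-\mu_0=\frac{p_Q(\mu_1-\mu)}{1-p_Q}\ge\tfrac34c_1f_Q>\tfrac34c_1t .
\]
The cell $Q$ is empty with probability $(1-p_Q)^n\ge4^{-np_Q}\ge1/4$. Conditionally on this event, (F5) shows that, with probability at least $1/13$,
\[
\hat f_{n,b}(s_Q)<\mu_0+\|f\|_\infty/n\le f_b(s_Q)-c_1t/2 .
\]
Thus $\PP(D_{n,b}>c_1t/2)\ge1/52$, which completes the proof of \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

For continuous $f$ and a fixed threshold, the term $\Theta$ is controlled by $\Phi$.

\begin{lemma}\label{lem:hole}
Let $f$ be continuous and $\e>0$. There is $c_*=c_*(f,\e)>0$ with the following property. If $b\le c_*$ and $\Phi_{n,b}(\e)<c_*$, then $f\le2\e$ on every $Q\in\QQ_b$ with $h_Q>n\e$.
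\end{lemma}

\begin{proof}
Suppose that $x$ lies in such a cell and $f(x)>2\e$. By uniform continuity, $f\ge\e$ within distance $2\delta$ of $x$, where $\delta\in(0,1)$ depends only on $f$ and $\e$. The set $U$ of points of $\Sd$ within distance $\delta$ of $x$ is convex and has volume at least $c\delta^d$. If heavy cells cover $U$, then $\Pi_{n,b}(\e)\ge c\e\delta^d$.

Otherwise, $H_b\lesssim n\e$ somewhere in $U$, while $H_b(x)\gtrsim n\e$. By continuity, $H_b(s)\asymp n\e$ for some $s\in U$. For small $b$, Lemma~\ref{lem:cells}(d) gives a cell $Q$ with $h_Q\asymp n\e$ and $f_Q\gtrsim\e$. Whether it is light or heavy, $\omega_Q(n,\e)\gtrsim1$. In both cases $\Phi_{n,b}(\e)\ge c_*$ for a suitable $c_*$.
\end{proof}

\emph{Parts (i) and (ii).} Necessity follows from Proposition~\ref{prop:anti} with $g_Q=f(s_Q)$. Conversely, if $\Phi_{n,b_n}(\e)\to0$, then Lemmas~\ref{lem:hole} and~\ref{lem:cells}(a) give $\Psi_{n,b_n}(C\e)\le\Phi_{n,b_n}(\e)$ for large $n$. Apply \eqref{eq:upper} and $\|f_{b_n}-f\|_\infty\to0$.

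\emph{Sufficiency in (iii).} Fix $\e>0$, and classify cells as light or heavy using $(n,t)=(2^j,\e)$. Let $U_j$ be the union of the heavy cells at scale $\min B_j$. By Lemma~\ref{lem:cells}(b), it contains all heavy cells at all scales in $B_j$. Since $\Phi_{2^j,\min B_j}(\e)\le\Sigma_j(\e)\to0$, Lemma~\ref{lem:hole} gives $f\le2\e$ on $U_j$ for large $j$.

By Lemma~\ref{lem:local}, outside an event of probability $C\Sigma_j(\e)$, the set $U_j$ contains none of $X_1,\dots,X_{2^j}$ and $Z_Q(2^j)\le C\e$ for every cell at every scale in $B_j$. Lemma~\ref{lem:reduce} then gives $\max_{n\in I_j}D_{n,b_n}\le C\e$. The Borel--Cantelli lemma and the convergence of the bias finish the argument.

\emph{Necessity in (iii).} Suppose $\sum_j\Sigma_j(\e)=\infty$, and put $y_Q=2^j\e/h_Q$. Divide the cells counted in $\Sigma_j(\e)$ into families. One family consists of the heavy cells at scale $\min B_j$. For each $k\ge0$, another consists of the light cells with $2^k\le y_Q<2^{k+1}$. By Lemma~\ref{lem:cells}(b), the cells in each family are pairwise disjoint.

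By \eqref{eq:thin}, $\omega_Q(2^j,\e)\le4\omega_Q(2^{j-2},\e)$ for all cells. Also $f_Q/(f_Q+\e)\le\theta$ for some $\theta=\theta(f,\e)<1$. So \eqref{eq:thin} gives
\[
\omega_Q(2^j,\e)\le\theta^{3y_Q/4}\,\omega_Q(2^{j-2},\e)\qquad\text{when }y_Q\ge4 .
\]
Since $\sum_k\theta^{3\cdot2^{k-2}}<\infty$, one of the families, say $\mathcal C_j$, satisfies
\[
\sum_{Q\in\mathcal C_j}\omega_Q(2^{j-2},\e)\ge c_{f,\e}\,\Sigma_j(\e).
\]

For each $Q\in\mathcal C_j$, choose $n_Q\in I_j$ such that $\beta(b_{n_Q})$ is the scale of $Q$, and put $b_Q=b_{n_Q}$. We can write
\[
n_Q\{\hat f_{n_Q,b_Q}(s_Q)-f(s_Q)\}=\sum_{m\in I_{j-1}}K_{s_Q,b_Q}(X_m)-2^{j-2}g_Q,
\]
where $g_Q$ depends only on observations with indices outside $I_{j-1}$. Condition on those observations and apply Proposition~\ref{prop:anti} with sample size $|I_{j-1}|=2^{j-2}$. For large $j$, the event $E_j=\{\max_{n\in I_j}\|\hat f_{n,b_n}-f\|_\infty>c\e\}$ then satisfies
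\[
\PP(E_j\mid X_1,\dots,X_{2^{j-2}})\ge c_{f,\e}\min\{1,\Sigma_j(\e)\}.
\]
The event $E_j$ is determined by $X_1,\dots,X_{2^j}$, and the right side has a divergent sum over the even $j$ or over the odd $j$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_j$ occur almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

If $\tau>\tau_*$, the series converges. Then \eqref{eq:maximal} at $n=2^j$, the doubling condition and the Borel--Cantelli lemma give $\limsup_nD_{n,b_n}/t_n\le C_\kappa\tau$ almost surely.

If $0<\tau<\tau_*$, the series diverges. Let $E_j=\{D_{2^j,b_{2^j}}>c\tau t_{2^j}\}$. Apply Proposition~\ref{prop:anti} to the observations indexed by $I_j$, absorbing the earlier ones into the centering. With \eqref{eq:thin}, this gives, for large $j$,
\[
\PP(E_j\mid X_1,\dots,X_{2^{j-1}})\ge c\min\{1,\Phi_{2^j,b_{2^j}}(\tau t_{2^j})\}.
\]
If the terms $\Phi$ have an infinite sum, infinitely many $E_j$ occur almost surely, by the conditional Borel--Cantelli lemma. Otherwise the term $\Theta$ equals $1$ for infinitely many $j$, and $\PP(E_j)\ge c$ for all large such $j$ by \eqref{eq:lower}. The event that infinitely many $E_j$ occur then has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law. Letting $\tau$ tend to $\tau_*$ along a sequence proves both bounds. \qed

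\subsection{Proof of Corollary~\ref{cor:worst}}

Let $t\le1$ and $nb^dt^2\ge C_f$. By Lemma~\ref{lem:cells}(a), all cells are light and $f_Q\lesssim\|f\|_\infty$. By \eqref{eq:omega} and Lemma~\ref{lem:cells}(a,c),
\begin{equation}\label{eq:worst}
\Psi_{n,b}(t)\le\sum_Q\exp(-c_fnt^2/h_Q)\le C_f\exp(-c_f'nb^dt^2).
\end{equation}
For (i), apply \eqref{eq:maximal} with $n=2^j$ and $\kappa=4$ at each of the $\OO(j)$ relevant powers $\beta$ of $1/4$. Take $t^2$ equal to a large constant times $\log j/(2^j\beta^d)$. The restriction on $b$ in (i) ensures $t\le1$. The total probability is $\OO(j^{-2})$, which is summable.

Sufficiency in (ii) follows from \eqref{eq:worst} and Theorem~\ref{thm:cons}, since $2^j(\min B_j)^d\asymp\min_{n\in I_j}nb_n^d$ and the scales in $B_j$ are geometrically spaced. If $f$ is positive at a vertex, then for small $b$ Lemma~\ref{lem:cells}(d) gives a cell with $h_Q\asymp b^{-d}$ and $f_Q\ge c_f$. Fix a small $\e>0$. Using \eqref{eq:omega} if this cell is light and Lemma~\ref{lem:hole} if it is heavy, we get, for small $b$,
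\[
\Phi_{n,b}(\e)\ge\min\{c_*,\exp(-C_f\e^2nb^d)\}.
\]
Necessity now follows from Theorem~\ref{thm:cons}. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}

Constants in this proof may depend on $f$, $\gamma$ and the exponent $r$ below. Put $b=n^{-\gamma}$ and $L=\log n$.

In each cell $Q$, choose a point $x$ and a largest coordinate $x_{i_*}$. Put $z_{i_*}=0$, define $z_i\in[0,1]$ by $b^{z_i}=\max(x_i,b)$ for $i\ne i_*$, and let $z(Q)=\sum_iz_i\in[0,d]$. By Lemma~\ref{lem:cells}(a) and \eqref{eq:mixture}, with $z=z(Q)$,
\begin{equation}\label{eq:exponents}
h_Q\asymp b^{-(d+z)/2}=n^{1-u(z)},\qquad f_Q\lesssim b^{A(z)-z}=n^{-a(z)}.
\end{equation}
Conversely, given $z\in[0,d]$, choose a minimizer $(z_i)$ in the definition of $A(z)$ with $z_{i_*}=0$ for some $i_*$. This is possible because $z\le d$. Let
\[
G_z=\{x:\ b^{z_i}/(4d)\le x_i\le b^{z_i}/(2d)\text{ for }i\ne i_*\}.
\]
Then
\begin{equation}\label{eq:Gz}
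H_b\asymp n^{1-u(z)}\text{ on }G_z,\qquad nP(G_z)\gtrsim n^{1-\gamma A(z)}.
\end{equation}

Suppose $\gamma\ge\gamma_*$, and take $z=(2/\gamma-d)_+\le z_*$. Then $u(z)\le0$. Also $\gamma A(z)\le1$, because either $z=0$ or $A(z)\le(d+z)/2=1/\gamma$. By \eqref{eq:Gz}, all cells meeting $G_z$ are heavy at a small fixed threshold $\e$, so $\Pi_{n,b}(\e)\gtrsim1$. Theorem~\ref{thm:cons}(i) rules out consistency.

Suppose from now on that $\gamma<\gamma_*$. If $z_*=d$, then $\gamma<1/d$ and $u(z_\gamma)>0$. If $z_*<d$, then $z_\gamma>z_*$, so $(d+z_\gamma)/2<A(z_\gamma)\le1/\gamma$, and again $u(z_\gamma)>0$. Since $u$ decreases and $a\ge0$, we have $r(\gamma)>0$. Let $t=n^{-r}$.

\emph{The case $0<r<r(\gamma)$.} Choose $\delta>0$ such that $u$ and $(u+a)/2$ exceed $r$ on $[0,\min(d,z_\gamma+\delta)]$. By \eqref{eq:exponents} and \eqref{eq:omega}, for large $n$ all cells with $z(Q)\le z_\gamma+\delta$ are light and have $\omega_Q\le\exp(-n^c)$. There are polynomially many of them.

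Other cells exist only if $z_\gamma<d$, in which case $\gamma A(z_\gamma)=1$. Divide them into $\OO(L)$ groups, in each of which $z(Q)$ varies by at most $1/L$. By Lemma~\ref{lem:cells}(c), a group containing the value $z$ has $\OO(b^{-(d-z)/2}L^{d-1})$ cells. By \eqref{eq:exponents}, its total mass is $\OO(b^{A(z)}L^{d-1})$. Since $A(z)\ge A(z_\gamma)+\delta$ and $\omega_Q\le np_Q$, these cells contribute $\OO(n^{-\gamma\delta}L^d)$ to $\Phi_{n,b}(t)$. They also satisfy $f_Q=o(t)$ uniformly, because $a$ is nondecreasing and
\[
a(z_\gamma)=1-\gamma z_\gamma\ge u(z_\gamma)>r.
\]
Hence $\Theta_{n,b}(t)=0$ for large $n$, and $\Psi_{n,b}(t)=\OO(n^{-c})$. Theorem~\ref{thm:rate} gives $D_{n,b}=\OO(n^{-r})$ almost surely. In particular, strong uniform consistency holds.

\emph{The case $r>r(\gamma)$.} Let $z\le z_\gamma$ attain the minimum that defines $r(\gamma)$. If $r>u(z)$, then \eqref{eq:Gz} gives $\Pi_{n,b}(t)\gtrsim1$ for large $n$. Otherwise $\{u(z)+a(z)\}/2<r\le u(z)$, so $a(z)<r$. Lemma~\ref{lem:cells}(d), applied at a point of $G_z$, gives a cell with $h_Q\asymp n^{1-u(z)}$ and $f_Q\gtrsim n^{-a(z)}$. Let $n$ be large. If this cell is heavy, then $\Theta_{n,b}(t)=1$. If it is light, then $\omega_Q\ge1/2$ by \eqref{eq:omega}. In all cases $\Psi_{n,b}(t)\gtrsim1$, and Theorem~\ref{thm:rate} gives $\limsup_nn^rD_{n,b}>0$ almost surely. \qed

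\subsection{Proof of Theorem~\ref{thm:dim}}

Constants in this proof may depend on $f$, but not on the parameter $\tau\ge1$ unless indicated. Put $L=\log n$, so that $n=L\rho_n^{-d/2-2}$.

\emph{Upper bounds.} Let $b=\rho_n$, $t=\tau b$ and $w_Q=b^{-d}h_Q^{-2}$. For $x\in Q$ we have $w_Q\asymp\prod_i(x_i+b)$. Hence $f_Q\lesssim w_Q\lesssim1$, and
\[
\frac{nt}{h_Q}=\frac{\tau L\sqrt{w_Q}}b,\qquad\frac{nt^2}{h_Qf_Q}\gtrsim\tau^2L .
\]
Put $w_0=b^2/(\tau L^2)$, and distinguish three ranges for large $n$.
\begin{itemize}
\item If $w_Q\ge b^{3/2}$, then $Q$ is light and $\omega_Q\le e^{-c\tau L}$ by \eqref{eq:omega}.
\item If $w_0\le w_Q<b^{3/2}$, then $nt/h_Q\ge\sqrt\tau$ and $t/f_Q\gtrsim b^{-1/2}$. So $Q$ is light and $\omega_Q\le e^{-c\sqrt\tau L}$.
\item By Lemma~\ref{lem:cells}(c), there are $\OO(b^{-d/2}w_0^{1/2}L^{d-1})$ cells with $w_Q<w_0$. Each has $p_Q\lesssim b^{d/2}w_0^{3/2}$ and $f_Q\le t$.
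\end{itemize}
In particular $\Theta_{n,b}(t)=0$. There are $\OO(n)$ cells in total, so
\[
\Psi_{n,\rho_n}(\tau\rho_n)\lesssim n^{1-c\sqrt\tau}+nw_0^2L^{d-1}=n^{1-c\sqrt\tau}+\tau^{-2}\rho_n^{2-d/2}L^{d-4}.
\]
For $d\le3$ and large $\tau$, this is summable along $n=2^j$. For $d=4$ and large $\tau$, its upper limit is $\OO(\tau^{-2})$. The bias is $\OO(\rho_n)$, so Theorems~\ref{thm:rate} and~\ref{thm:tail} give (i) and the first part of (ii).

\emph{Lower bound for large bandwidths.} Let $d\ge4$, and let $s^\circ$ have barycentric coordinates $(0,1/d,\dots,1/d)$. Then $f(s^\circ)=0$. For each power $\beta\le b_0$ of $1/4$, define
\[
U_\beta=\{x\in\Sd:\ \beta/2\le x_1\le\beta,\ \ |x_i-1/d|\le\sqrt\beta\text{ for }2\le i\le d\}.
\]
Then $P(U_\beta)\asymp\beta^{(d+3)/2}$. By \eqref{eq:height}--\eqref{eq:ell}, $K_{s^\circ,b}\gtrsim\beta^{-(d+1)/2}$ on $U_\beta$ for $b\in[\beta/4,\beta]$.

For the $\OO(L)$ values $\beta\ge\rho_n$, we have $nP(U_\beta)\gtrsim L\rho_n^{-1/2}$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely for large $n$, each of these sets contains at least $nP(U_\beta)/2$ observations. Thus $\hat f_{n,b}(s^\circ)\gtrsim b$ for all $b\in[\rho_n,b_0]$. For $b\ge b_0$, the kernels $K_{s^\circ,b}$ are uniformly bounded below on a fixed closed ball in the interior of $\Sd$. So $\inf_{b\ge b_0}\hat f_{n,b}(s^\circ)\gtrsim1$ eventually, by the law of large numbers. Hence, for each fixed $\tau\ge1$, almost surely for large $n$,
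\begin{equation}\label{eq:largeb}
\inf_{b\ge\tau\rho_n}\|\hat f_{n,b}-f\|_\infty\ge c\tau\rho_n .
\end{equation}

\emph{Lower bound for small bandwidths.} Put $\theta=1/(2d^2)$ and $w=\delta\rho_n^2/L^2$, where $\delta>0$ is chosen below. Define
\[
G_n=\{x:\ w^{1/d+\theta}\le x_i\le w^{1/d-\theta}\text{ for }2\le i\le d,\quad w/2\le x_1\cdots x_d\le w\}.
\]
On $G_n$, the coordinates $x_1,\dots,x_d$ lie between $w^{3/8}/2$ and $w^{1/(2d)}$. For large $n$, therefore, $G_n\subset\Sd$, these coordinates exceed $\tau\rho_n$, and $x_{d+1}\ge1/2$. Thus $f\asymp w$ on $G_n$. Since $H_b$ decreases in $b$, for $x\in G_n$ and $b\le\tau\rho_n$ we have
\[
\frac{K_{x,b}(x)}n\gtrsim\frac{(\tau\rho_n)^{-d/2}w^{-1/2}}n=\tau^{-d/2}\delta^{-1/2}\rho_n .
\]
Choose $\delta=\delta(\tau)$ so small that the left side is at least $2\tau\rho_n$. Suppose that some $X_m$ with $m\le n$ lies in $G_n$, and that $n$ is large. Evaluating the estimator at $X_m$ and using $w=o(\rho_n)$ gives
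\begin{equation}\label{eq:smallb}
\inf_{b\le\tau\rho_n}\|\hat f_{n,b}-f\|_\infty\ge\tau\rho_n .
\end{equation}

Integrating first over $x_1$ gives $\vol(G_n)=(w/2)(2\theta|\log w|)^{d-1}$. Hence, for large $n$,
\[
nP(G_n)\ge c_\tau\,\rho_n^{2-d/2}L^{d-4}.
\]
If $d\ge5$, this grows at least like a power of $n$, so almost surely \eqref{eq:smallb} holds for all large $n$. If $d=4$, the events $\{X_m\in G_{2^j}\text{ for some }m\in I_j\}$ are independent, with probabilities bounded away from zero for large $j$. So almost surely \eqref{eq:smallb} holds for infinitely many $n$. Combining this with \eqref{eq:largeb} and letting $\tau\to\infty$ through the integers proves (iii) and the second part of (ii). \qed

\end{document}
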